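\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.13in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\title{Which Spectrum Is Hardest for Gaussian Accuracy in Randomized SVD?
One Answer for Every Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
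\begin{document}
\maketitle

\begin{abstract}
The ratio between the mean randomized SVD error of a sketch and the
Gaussian mean depends on the singular values and the right singular basis
of the input. Which singular values move this ratio farthest from one?
We show that the answer does not depend on the sketch. At width $\ell$,
take $\ell-1$ singular values equal to one, two equal to $t$, and the rest
zero. As $t\downarrow0$, this spectrum maximizes the expectation of every
convex function of the ratio over Haar bases, for every sketch law and in
every dimension. The largest variance has an exact formula in terms of one
angle. The same reduction extends Yang's criterion for Gaussian mean error
matching from fixed to arbitrary target rank $k$. At fixed oversampling,
when $k$ and $n-k$ both grow, matching on the scale of the Gaussian error
holds if and only if two independent sketch spaces satisfy
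$\|P_{\cS}-P_{\cS'}\|_F\to\infty$ in probability. The whole error
distribution then matches as well. In particular, a vanishing random
perturbation of a deterministic sketch can have Gaussian accuracy on
typical inputs.

\par\medskip\noindent
\textbf{Keywords:} randomized SVD, mean error matching, convex order,
Haar measure, noise sensitivity.
\end{abstract}

\section{Introduction}

An experiment that compares sketches has to choose its singular values.
Epperly and Webber used a step and a polynomial decay
\cite[Section~3.2]{EW}. Yang also used a single spike and a shrinking
tail, and found that the mean error of one sketch fluctuates across right
singular bases by different amounts on different spectra
\cite[Section~4.4]{Yang}. Agreement with the Gaussian sketch in such a test
might therefore reflect a fortunate choice of spectrum.

Yang's theory avoids this choice by taking a supremum over spectra. At
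fixed width, a random sketch space $\cS$ matches the Gaussian mean on
typical inputs, uniformly over spectra, exactly when
$\|\E P_{\cS}\|_{\op}\to0$ \cite[Theorem~1.1]{Yang}. The theorem does not
say where the discrepancy is largest. Which spectrum separates a given
sketch most from the Gaussian?

One might expect the answer to vary with the sketch and with the measure of
discrepancy. For the ratio of the two mean errors, we show that it varies
with neither. The proof turns every input into a mixture of inputs of rank
one more than the sketch width. This reduction also gives a necessary and
sufficient condition for matching when the target rank grows.

\subsection{The mean error ratio on a fixed input}

Let $2\le\ell<n$. For a real matrix $A$ with $n$ columns and a subspace
$\cS\subseteq\R^n$ with orthonormal basis matrix $Q$, the squared error of
the range finder \cite{HMT} is
\begin{equation}\label{eq:error}
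 \cE(A,\cS)\coloneqq\|(I-P_{A\cS})A\|_F^2=\min_Z\|A(I-QZ)\|_F^2 ,
\end{equation}
where $P$ with a subscript denotes an orthogonal projector. Write
$\cG_j(A)$ for the mean of this error when the subspace is spanned by $j$
independent standard Gaussian vectors, and $\cS_G$ for such a span with
$j=\ell$.

Throughout, $\cS$ is a random $\ell$-dimensional subspace with an arbitrary
law, and $\cS'$ is an independent copy. The input is $\Sigma V^T$, where
$\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ has nonincreasing nonnegative
entries and $V$ is Haar distributed on $O(n)$, independently of the
sketches. We consider only spectra of rank greater than $\ell$, since the
error vanishes almost surely for the others. For a target rank $k<\ell$,
put $\tau_k^2\coloneqq\sum_{i>k}\sigma_i^2$ and
\[
 F_\Sigma(V)\coloneqq\frac{\E_{\cS}\cE(\Sigma V^T,\cS)}{\tau_k^2},\qquad
 g_\Sigma\coloneqq\frac{\cG_\ell(\Sigma)}{\tau_k^2},\qquad
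 X_\Sigma(V)\coloneqq\frac{F_\Sigma(V)}{g_\Sigma}.
\]
The first two quantities are those of \cite{Yang}. Their ratio $X_\Sigma$
does not involve $k$. Rotational invariance gives $\E_VX_\Sigma=1$, so our
question concerns the spread of $X_\Sigma$ around one.

\subsection{A common extremal spectrum and a criterion for every rank}

For $0<t<1$, define
\[
 \Sigma_t\coloneqq\diag(\underbrace{1,\ldots,1}_{\ell-1},t,t,0,\ldots,0).
\]
Let $\cH$ be a uniform $(\ell+1)$-dimensional subspace of $\R^n$,
independent of $\cS$ and $\cS'$. Almost surely $\cH\cap\cS^\perp$ and
$\cH\cap(\cS')^\perp$ are lines. Denote the angle between them by
$\phi\in[0,\pi/2]$.

\begin{theorem}\label{thm:extremal}
The following hold for every sketch law and all $2\le\ell<n$, with the
value $+\infty$ allowed.

\smallskip\noindent
\textup{(i) Extremality.} For every convex $\Phi:\R\to\R$,
\[
 \sup_\Sigma\E_V\Phi(X_\Sigma(V))
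 =\lim_{t\downarrow0}\E_V\Phi(X_{\Sigma_t}(V)).
\]

\noindent
\textup{(ii) The largest variance.} If $\ell\ge4$, then
\begin{equation}\label{eq:exact}
 \sup_\Sigma\Var_VX_\Sigma(V)
 =\frac{\ell-2}{\ell-1}\,\E\frac1{\sin^2\phi}-1 .
\end{equation}

\noindent
\textup{(iii) Deterministic inputs.} Suppose that
$a\le X_{\Sigma_t}(V)\le b$ for almost every $V$ along a sequence
$t\downarrow0$. Then $a\le X_\Sigma(V)\le b$ for every $\Sigma$ and every
$V\in O(n)$.
\end{theorem}

We next let the target rank depend on $n$, while the oversampling
$p=\ell-k\ge2$ stays fixed. Recall from \cite{Yang} the quantities
\[
 \rho_n\coloneqq\|\E P_{\cS}\|_{\op},\qquad
 D_n\coloneqq\sup_\Sigma\E_V|F_\Sigma(V)-g_\Sigma| .
\]
The Gaussian mean $g_\Sigma$ can itself be of order $k$
\cite[Theorem~3.3]{EW}, so we rescale the difference:
\[
 h_\Sigma\coloneqq\min\Bigl\{k+1,\frac{\cG_k(\Sigma)}{\tau_k^2}\Bigr\},
 \qquad
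 \widehat D_n\coloneqq\sup_\Sigma
 \frac{\E_V|F_\Sigma(V)-g_\Sigma|}{h_\Sigma}.
\]
The scale $h_\Sigma$ is at most the Gaussian relative error with $p$ fewer
columns, and Lemma~\ref{lem:moment} shows that $g_\Sigma\le C_ph_\Sigma$.
Because $1\le h_\Sigma\le k+1$, the quantities $\widehat D_n$ and $D_n$ are
equivalent at fixed $k$. With $\theta_1,\ldots,\theta_\ell$ the principal
angles between $\cS$ and $\cS'$, set
\[
 \Delta\coloneqq\sum_{j=1}^\ell\sin^2\theta_j
 =\tfrac12\|P_{\cS}-P_{\cS'}\|_F^2,\qquad
 \eta_n\coloneqq\E\,\frac{1-\Delta/(n-\ell)}{1+\Delta}.
\]
Constants below are positive and depend only on their subscripts.

\begin{theorem}\label{thm:rank}
Let $k\ge1$, $p\ge2$, and $\ell=k+p<n$.

\smallskip\noindent
\textup{(i) Bounds for every rank.} If $1<r\le2$ and $2r<p+1$, then
\begin{equation}\label{eq:L1}
 c_p\Bigl(\eta_n-\frac3\ell\Bigr)\le\frac{D_n}{k+1}\le\widehat D_n
 \le C_{p,r}\min\{\rho_n,\eta_n\}^{1-1/r}.
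\end{equation}
If $p\ge4$, then also
\begin{equation}\label{eq:L2}
 c_p\Bigl(\eta_n-\frac3\ell\Bigr)
 \le\sup_\Sigma\frac{\Var_VF_\Sigma(V)}{h_\Sigma^2}
 \le C_p\min\{\rho_n,\eta_n\}.
\end{equation}

\noindent
\textup{(ii) The criterion.} Fix $p$ and let $n\to\infty$, with $k=k_n$
arbitrary. Then
\[
 \widehat D_n\to0\quad\Longleftrightarrow\quad\min\{\rho_n,\eta_n\}\to0 .
\]
If $k\to\infty$ and $n-k\to\infty$, these conditions hold if and only if
$\Delta\to\infty$ in probability.

\smallskip\noindent
\textup{(iii) The error distribution.} For every spectrum and every
$1$-Lipschitz $\Psi:\R\to[-1,1]$,
\[
 \E_V\bigl|\E_{\cS}\Psi(\log\cE(\Sigma V^T,\cS))
 -\E_G\Psi(\log\cE(\Sigma,\cS_G))\bigr|\le C\eta_n^{1/8}.
\]
\end{theorem}

\paragraph{Comparison with fixed rank.}
At fixed width, $\rho_n\to0$ means that all principal angles tend to
$\pi/2$ \cite[Section~2.1]{Yang}. Theorem~\ref{thm:rank} asks much less
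when the rank grows. Almost all the angles may be zero, or all of them may
tend to zero, provided the sum of their squares diverges. The two bounds in
\eqref{eq:L2} agree up to constants whenever $\eta_n\ge6/\ell$.

\subsection{Implications}

\noindent\textbf{The leading columns of a Gaussian sketch matter little.}
Fix any input and reveal all but $m\ge3$ columns of a Gaussian sketch. The
conditional mean error has relative variance at most
\[
 \frac{\ell-m}{(\ell-1)(m-2)},
\]
and this value is sharp (Corollary~\ref{cor:redraw}).

\medskip\noindent\textbf{Nearly deterministic sketches can match.}
Tilt each column of a fixed coordinate sketch by a random angle
$\pm\alpha$. At growing rank, matching holds exactly when
$\alpha\sqrt\ell\to\infty$. This allows $\rho_n\to1$
(Corollary~\ref{cor:tilt}).

\medskip\noindent\textbf{Sampled transforms match at every rank.}
Uniform coordinate sampling and subsampled Hadamard and cosine transforms
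satisfy $\widehat D_n\le C_pn^{-1/4}$ for $p\ge4$ and all $k<n-p$
(Corollary~\ref{cor:rows}).

\subsection{Relation to previous results}

The closest work is \cite{Yang}, which introduced the matching problem and
solved it at fixed rank. For growing rank and $p\ge4$, its estimates give
$D_n\le(k+1)\sqrt{2\rho_n}$, and it observes that $\rho_n\to0$ need not be
necessary at growing width \cite[Section~4.2]{Yang}. Since
$\rho_n\ge\ell/n$, that bound cannot prove matching at proportional rank.
We borrow three tools from that paper: its variance inequality, its
truncation argument, and its test against a quadratic function.

Extremal spectra are known for the size of the Gaussian error. Two-level
spectra are worst for the spectral norm by Witten and Cand\`es \cite{WC},
and for the Frobenius norm by Epperly and Webber \cite{EW}.
Theorem~\ref{thm:extremal} concerns the discrepancy between an arbitrary
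sketch and the Gaussian. Derezi\'nski, Liang, Liao, and Mahoney bound this
discrepancy on fixed inputs for sub-Gaussian sketches under a stable rank
condition \cite{DLLM}. Our bounds place no condition on the sketch law or
on the stable rank, but most of them average over the basis.

Theorem~\ref{thm:rank} expresses a form of noise sensitivity in the sense
of Benjamini, Kalai, and Schramm \cite{BKS}. Related results are known for
eigenvectors of random matrices \cite{BLZ,Wang,ZK}. Cipolloni, Erd\H os,
and Schr\"oder show that little added randomness suffices for universal
local statistics around a typical frozen Wigner matrix \cite{CES}. Our
proofs do not use these results. The identities in
Sections~\ref{sec:compress} and~\ref{sec:planes} are classical, and we
credit them there.

Section~\ref{sec:prelim} reduces the error to a function on a sphere and
estimates the angle $\phi$. Section~\ref{sec:proof} proves both theorems,
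Section~\ref{sec:apps} treats the examples, and Section~\ref{sec:disc}
describes the limits of the results.

\section{Geometry and preliminaries}\label{sec:prelim}

\subsection{The error as a function of a normal vector}\label{sec:compress}

The following lemma is the chi-square law of a Gaussian regression
residual. The independence behind it is also standard in the analysis of
two-sided sketches \cite{TYUC}.

\begin{lemma}\label{lem:compress}
Fix $A$ and a subspace $\cS$ with $\dim A\cS=j$. Let $\Gamma$ be a standard
Gaussian matrix with $j+s$ rows. Then $\cE(\Gamma A,\cS)$ has the law of
$\sum_ia_iY_i$, where the $Y_i$ are independent $\chi_s^2$ variables and
the constants $a_i\ge0$ sum to $\cE(A,\cS)$. In particular,
$\E_\Gamma\cE(\Gamma A,\cS)=s\,\cE(A,\cS)$.
\end{lemma}

\begin{proof}
Let $R=(I-P_{A\cS})A$. The range of $\Gamma P_{A\cS}A$ lies in
$\Gamma A\cS$, so the new residual is $(I-P_{\Gamma A\cS})\Gamma R$. The
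projector here has rank $s$ almost surely. It depends only on
$\Gamma P_{A\cS}$, which is independent of $\Gamma R$. The claim follows
with the $a_i$ equal to the squared singular values of $R$.
\end{proof}

Thus compression to $\ell+1$ rows preserves the error on average. At that
rank the error has a simple form. Let $W$ consist of the first $\ell+1$
columns of $V$. Almost surely $W^T\cS$ is a hyperplane in $\R^{\ell+1}$.
Let $y=y(V,\cS)$ be its unit normal, defined up to sign. For a positive
diagonal matrix $\Lambda$, the hyperplane $\Lambda W^T\cS$ has normal
$\Lambda^{-1}y$. Hence
\begin{equation}\label{eq:normal}
 \cE(\Lambda W^T,\cS)
 =\frac{\|y^T\Lambda^{-1}\Lambda W^T\|^2}{\|\Lambda^{-1}y\|^2}
 =\frac1{\|\Lambda^{-1}y\|^2}\eqqcolon f_\Lambda(y).
\end{equation}

For an even function $f$ on the sphere
$\mathbb S^\ell\subset\R^{\ell+1}$, let $\bar f$, $\Var f$, and $\|f\|_r$
refer to the uniform probability measure, and define
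\[
 (Tf)(V)\coloneqq\E_{\cS}f(y(V,\cS)).
\]
For each fixed $\cS$, the normal is uniform up to sign. Therefore $T$
preserves means and contracts every $L^r$ norm.

Now let $\Gamma$ be an $(\ell+1)\times n$ standard Gaussian matrix, and
take a measurable singular value decomposition
$\Gamma\Sigma=U[\Lambda\ \ 0]O^T$. The matrix $\Lambda$ is invertible
almost surely. By Fubini's theorem, for almost every $V$ we have
$\dim\Sigma V^T\cS=\ell$ for almost every $\cS$. Lemma~\ref{lem:compress}
with $s=1$ gives, for these $V$,
\begin{equation}\label{eq:mixture}
 \E_{\cS}\cE(\Sigma V^T,\cS)=\E_\Gamma(Tf_\Lambda)(VO),\qquad
 \cG_\ell(\Sigma)=\E_\Gamma\bar f_\Lambda .
\end{equation}
For each fixed $\Gamma$, the matrix $VO$ is again Haar.

Finally, put $y'=y(V,\cS')$ and $\cH=\range W$. The vectors $Wy$ and $Wy'$
span the two lines that define $\phi$, so we may take
$\cos\phi=|\langle y,y'\rangle|$.

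\subsection{An average over planes}\label{sec:planes}

For a positive definite $K$, let $K|_E$ denote its compression to a
subspace $E$. The span of two independent $N(0,K^{-1})$ vectors in
$\R^\ell$ has density $\det K\,\det(K|_E)^{-\ell/2}$ with respect to the
uniform law on two-dimensional subspaces, which we call planes. This is the
matrix angular central Gaussian law \cite{Chikuse}. Apply it inside
$y^\perp$ with $K=\Lambda^2|_{y^\perp}$, whose determinant is
$\det(\Lambda^2)\|\Lambda^{-1}y\|^2$. Since the density integrates to one,
\begin{equation}\label{eq:planes}
 f_\Lambda(y)=\E_{E\subseteq y^\perp}w_\Lambda(E),\qquad
 w_\Lambda(E)\coloneqq\det(\Lambda^2)\det(\Lambda^2|_E)^{-\ell/2},
\end{equation}
where $E$ is a uniform plane in $y^\perp$. The weight $w_\Lambda$ is
positive and continuous, and it does not involve $y$. In convex geometry,
\eqref{eq:planes} says that an ellipsoid is a generalized intersection
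body. The approximation by flattened ellipsoids in
Section~\ref{sec:extremal} also comes from that theory \cite{GW,GZ}.

\subsection{The angle between two normals}

\begin{lemma}\label{lem:angle}
Fix $\ell$-dimensional subspaces $\cS,\cS'\subset\R^n$, and let $d=n-\ell$.
Then
\[
 \frac13\cdot\frac{1-\Delta/d}{1+\Delta}\le\E_{\cH}\cos^2\phi
 \le16\,\frac{1-\Delta/d}{1+\Delta}.
\]
\end{lemma}

\begin{proof}
We first describe $\cH$ given one of the two lines. Realize $\cH$ as the
row space of an $(\ell+1)\times n$ standard Gaussian matrix $\Gamma$, and
let $Q'$ be an orthonormal basis matrix of $\cS'$. Multiply $\Gamma$ on the
left by an orthogonal matrix chosen uniformly among those that make the
last row of $\Gamma Q'$ vanish. This choice uses only $\Gamma Q'$, so the
restriction to $(\cS')^\perp$ remains an independent standard Gaussian. The
nonzero $\ell\times\ell$ block $B$ of the rotated $\Gamma Q'$ is left
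orthogonally invariant, and $B^TB$ is Wishart with $\ell+1$ degrees of
freedom. Comparing Wishart densities shows that $B$ has density
proportional to $|\det B|$ relative to the standard Gaussian law.
Consequently,
\[
 \cH=\R v+\range\Gamma_0^T ,
\]
where $v$ is a uniform unit vector in $(\cS')^\perp$ and $\Gamma_0$ is an
independent $\ell\times n$ matrix. The law of $\Gamma_0$ is the standard
Gaussian law weighted by $|\det(\Gamma_0Q')|$.

Next we locate the other line. Fix $v$, put $z=\|P_{\cS}v\|^2$, and suppose
that $0<z<1$. Let $\cS_1=\cS\cap v^\perp$ and $L=(\cS_1+\R v)^\perp$. These
spaces have dimensions $\ell-1$ and $d$. The space $\cS$ is spanned by
$\cS_1$ and
\[
 P_{\cS}v/\sqrt z=\sqrt z\,v+\sqrt{1-z}\,x
\]
for a unit vector $x\in L$. Let $u\in\R^\ell$ be a unit normal to
$\Gamma_0\cS_1$, chosen as a function of $\Gamma_0P_{\cS_1}$. Put
$w=P_L\Gamma_0^Tu$ and $\omega=w/\|w\|$. Since $w$ differs from
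$\Gamma_0^Tu$ by a multiple of $v$, it lies in $\cH$. The vector
$\sqrt{1-z}\,\langle\omega,x\rangle v-\sqrt z\,\omega$ therefore lies in
$\cH$, and it is orthogonal to $\cS$. Thus
\begin{equation}\label{eq:cos}
 \cos^2\phi=\frac{(1-z)\beta}{(1-z)\beta+z},\qquad
 \beta\coloneqq\langle\omega,x\rangle^2 .
\end{equation}

Condition further on $\Gamma_0P_{\cS_1}$ and $(I-uu^T)\Gamma_0$. Without
the determinant weight, $w$ would be standard Gaussian in $L$. The
determinant is linear in the row $u^T\Gamma_0Q'$, which equals $w^TQ'$
because $v\perp\cS'$. Hence the conditional law of $w$ is the standard
Gaussian law weighted by $|\langle w,c\rangle|$, for some unit vector
$c\in L$. The coordinate of $w$ along $c$ is symmetric and has square
$\chi_2^2$, and the other coordinates are independent standard normals.
Moreover, $\|w\|^2\sim\chi^2_{d+1}$ is independent of $\omega$. With
$q=\langle c,x\rangle^2\in[0,1]$, the conditional moments of $\beta$ are
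\[
 \E\beta=\frac{1+q}{d+1},\qquad
 \E\beta^2=\frac{3+6q-q^2}{(d+1)(d+3)}\le3(\E\beta)^2 .
\]
For $Y=(1-z)\beta$, Cauchy--Schwarz and Jensen's inequality give
\[
 \frac{\E Y}{3\E Y+z}\le\frac{(\E Y)^2}{\E[Y(Y+z)]}
 \le\E\frac{Y}{Y+z}\le\frac{\E Y}{\E Y+z}.
\]
Using $1/(d+1)\le\E\beta\le2/(d+1)$ in \eqref{eq:cos}, we obtain
\begin{equation}\label{eq:psi}
 \tfrac13\psi(z)\le\E[\cos^2\phi\mid v]\le2\psi(z),\qquad
 \psi(z)\coloneqq\frac{1-z}{1+dz}.
\end{equation}
This also holds at $z=0$ and $z=1$, where $\cos^2\phi=\psi(z)$.

It remains to average over $v$. In a suitable basis of $(\cS')^\perp$, we
have $z=\sum_{i=1}^da_iv_i^2$ with $0\le a_i\le1$ and
$\sum_ia_i=\tr(P_{\cS}(I-P_{\cS'}))=\Delta$. The function $\psi$ is convex,
so $\E\psi(z)\ge\psi(\Delta/d)$. This is the lower bound.

For the upper bound, write $(a_i)$ as a convex combination of zero--one
vectors with $m\in\{\lfloor\Delta\rfloor,\lceil\Delta\rceil\}$ ones. For
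such a vector, $\E\psi(z)\le\E(1-z)=1-m/d$. If $m\ge3$, then also
\[
 \E\psi(z)\le\E\frac{1-z}{dz}=\frac{1-m/d}{m-2}.
\]
In all cases,
\[
 \E\psi(z)\le4\,\frac{1-m/d}{1+m}\le8\,\frac{1-m/d}{1+\Delta}.
\]
The average of $m$ in the convex combination is $\Delta$. Convexity of
$\psi$ and \eqref{eq:psi} complete the proof.
\end{proof}

\subsection{Two variance inequalities}

Yang \cite[Lemma~3.1]{Yang} derives the following from the Brascamp--Lieb
inequality of Barthe et al.\ \cite{BCLM}. For a random subspace
$\mathcal N\subset\R^m$ of any fixed dimension, a bounded Borel function
$f$ of that subspace, and an independent Haar matrix $U\in O(m)$,
\begin{equation}\label{eq:yang}
 \Var_U\E_{\mathcal N}f(U\mathcal N)
 \le2\|\E P_{\mathcal N}\|_{\op}\Var_{U,\mathcal N}f(U\mathcal N).
\end{equation}
The lemma is stated there for $SO(m)$. It applies to each component of
$O(m)$, and the two conditional means are equal.

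The second inequality uses the angle $\phi$.

\begin{lemma}\label{lem:sphere}
Let $f$ be an even bounded Borel function on $\mathbb S^\ell$, and let
$f_j$ be its spherical harmonic component of degree $j$. With
$\gamma_n\coloneqq\E\cos^2\phi$, we have $\gamma_n\ge1/(\ell+1)$ and
\[
 \Bigl(\gamma_n-\frac1{\ell+1}\Bigr)\|f_2\|_2^2
 \le\Var_VTf\le2\gamma_n\Var f .
\]
\end{lemma}

\begin{proof}
We have $\E_V(Tf)^2=\E f(y)f(y')$, and the pair of lines spanned by $y$ and
$y'$ has a rotation-invariant law. The addition theorem for spherical
harmonics \cite{Muller} gives
\[
 \Var_VTf=\sum_{j=2,4,\ldots}\|f_j\|_2^2\,\E R_j(\cos\phi),
\]
where $R_j$ is the Gegenbauer polynomial of $\mathbb S^\ell$ normalized by
$R_j(1)=1$. Taking $f$ to be a single harmonic shows that every
$\E R_j(\cos\phi)$ in this sum is nonnegative. Since
$R_2(x)=((\ell+1)x^2-1)/\ell$, both lower bounds follow.

Laplace's formula \cite{Muller} states that
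$R_j(\cos\phi)=\E_\xi(\cos\phi+i\xi\sin\phi)^j$, where $\xi$ is one
coordinate of a uniform unit vector in $\R^\ell$. For $j\ge2$ it gives
$|R_j(\cos\phi)|\le\cos^2\phi+\ell^{-1}\sin^2\phi$. The mean of the right
side is $\gamma_n+(1-\gamma_n)/\ell\le2\gamma_n$.
\end{proof}

Lemma~\ref{lem:angle} gives $\eta_n/3\le\gamma_n\le16\eta_n$, and in
particular $\eta_n>0$. Since $y$ is a function of $V^T\cS$,
\eqref{eq:yang} also applies to $Tf$. Together these facts yield
\begin{equation}\label{eq:contraction}
 \Var_VTf\le\varepsilon_n\Var f,\qquad
 \varepsilon_n\coloneqq32\min\{\rho_n,\eta_n\}.
\end{equation}

\section{Proofs of the theorems}\label{sec:proof}

We first prove Theorem~\ref{thm:extremal} from the two averages
\eqref{eq:mixture} and \eqref{eq:planes}. For Theorem~\ref{thm:rank}, we
establish a moment bound, then the upper and lower estimates, and finally
the statement about distributions.

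\subsection{The extremal spectrum}\label{sec:extremal}

For a unit vector $y$ and a uniform plane $E\subset\R^{\ell+1}$, the
variable $b=\|P_Ey\|^2$ has density $\frac{\ell-1}2(1-b)^{(\ell-3)/2}$ on
$(0,1)$. Define
\[
 u_t(b)\coloneqq\frac{c_t}{t^2(1-b)+b},\qquad
 u_{t,E}(y)\coloneqq u_t(\|P_Ey\|^2),
\]
with $c_t$ chosen so that $\E u_t(b)=1$. Since $\E b^{-1}=\infty$, we have
$c_t\to0$. Hence
\begin{equation}\label{eq:concentrate}
 u_t\to0\quad\text{uniformly on $[\delta,1]$ for every $\delta>0$.}
\end{equation}
If $E$ is spanned by the last two coordinate vectors, \eqref{eq:normal}
gives $Tu_{t,E}=X_{\Sigma_t}$ almost surely. By Haar invariance,
$Tu_{t,E}$ has the law of $X_{\Sigma_t}$ for every plane $E$.

Fix $\Lambda$ and set
$f^{(t)}(y)\coloneqq\E_E[w_\Lambda(E)u_{t,E}(y)]$. Given $b$, the plane $E$
has the law of $\spn(\sqrt b\,y+\sqrt{1-b}\,x_1,x_2)$, where $(x_1,x_2)$ is
a uniform orthonormal pair in $y^\perp$. Thus $\E[w_\Lambda(E)\mid b]$ is
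continuous in $b$, and by \eqref{eq:planes} it equals $f_\Lambda(y)$ at
$b=0$. From \eqref{eq:concentrate} we conclude that
\[
 f^{(t)}(y)\to f_\Lambda(y)\quad\text{for every }y,\qquad
 0\le f^{(t)}\le\max w_\Lambda .
\]

Averaging \eqref{eq:planes} over $y$ gives
$\E_Ew_\Lambda(E)=\bar f_\Lambda$. Therefore $Tf^{(t)}/\bar f_\Lambda$ is
an average of the variables $Tu_{t,E}$ under a probability measure on
planes. Jensen's inequality gives
$\E_V\Phi(Tf^{(t)}/\bar f_\Lambda)\le\E_V\Phi(X_{\Sigma_t})$, and bounded
convergence yields
\begin{equation}\label{eq:rankcase}
 \E_V\Phi(Tf_\Lambda/\bar f_\Lambda)
 \le\liminf_{t\downarrow0}\E_V\Phi(X_{\Sigma_t}).
\end{equation}
For a general spectrum, \eqref{eq:mixture} reads
\[
 X_\Sigma(V)=\E_\Gamma\Bigl[\frac{\bar f_\Lambda}{\cG_\ell(\Sigma)}\cdot
 \frac{(Tf_\Lambda)(VO)}{\bar f_\Lambda}\Bigr],
\]
and the first factor has mean one. A second use of Jensen's inequality
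bounds $\E_V\Phi(X_\Sigma)$ by the right side of \eqref{eq:rankcase}. Each
$\Sigma_t$ is itself admissible, so the limit exists and equals the
supremum. This proves Theorem~\ref{thm:extremal}(i).

For part (iii), take $\Phi$ to be the distance to the given interval. Part
(i) shows that $X_\Sigma(V)$ lies in the interval for almost every $V$. If
$\Sigma$ is invertible, $X_\Sigma$ is continuous, so the conclusion holds
for every $V$. Otherwise replace $\Sigma$ by $(\Sigma^2+\delta I)^{1/2}$.
The minimum in \eqref{eq:error} decreases to its value at $\Sigma$ as
$\delta\downarrow0$, and bounded convergence applies to both means.

\subsection{The largest variance}

Let $\ell\ge4$. For each plane $E$ we have
$\E_VX_{\Sigma_t}^2=\E[u_{t,E}(y)u_{t,E}(y')]$. Averaging over $E$ gives
$\E_VX_{\Sigma_t}^2=\E\kappa_t(\phi)$, where
\[
 \kappa_t(\phi)\coloneqq\E_Z\bigl[u_t(\|z_1\|^2)\,
 u_t(\|z_1\cos\phi+z_2\sin\phi\|^2)\bigr]
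\]
and $Z=[z_1\ z_2]$ is a $2\times2$ corner of a Haar matrix in $O(\ell+1)$.

The column $z_1$ has density
$\frac{\ell-1}{2\pi}(1-\|z_1\|^2)^{(\ell-3)/2}$ on the unit disk. Given
$z_1$, we have $z_2=(I-z_1z_1^T)^{1/2}\zeta$, where $\zeta$ has the same
density with $\ell-1$ in place of $\ell$. So $Z$ has density
\[
 M_\ell\det(I-ZZ^T)^{(\ell-4)/2}\quad\text{on }\{\|Z\|_{\op}<1\},
 \qquad M_\ell\coloneqq\frac{(\ell-1)(\ell-2)}{4\pi^2}.
\]
For $\phi>0$, the pair $(z_1,\,z_1\cos\phi+z_2\sin\phi)$ therefore has a
density bounded by $M_\ell/\sin^2\phi$. This density is continuous at the
origin, where it equals the bound.

By \eqref{eq:concentrate} and the normalization of $u_t$, the measure
$u_t(\|z\|^2)\,dz$ on the unit disk concentrates at the origin, and its
mass $m_t$ tends to $2\pi/(\ell-1)$. Consequently,
\[
 \kappa_t(\phi)\le\frac{M_\ell m_t^2}{\sin^2\phi},\qquad
 \lim_{t\downarrow0}\kappa_t(\phi)
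 =\frac{\ell-2}{\ell-1}\cdot\frac1{\sin^2\phi}.
\]
Both statements extend to $\phi=0$. Indeed, Cauchy--Schwarz and
\eqref{eq:concentrate} give
$\liminf_t\E u_t(b)^2\ge1/\Pr(b\le\delta)$ for every $\delta>0$. The upper
bound and Fatou's lemma now show that
\[
 \lim_{t\downarrow0}\E\kappa_t(\phi)
 =\frac{\ell-2}{\ell-1}\,\E\frac1{\sin^2\phi}.
\]
Part (i) with $\Phi(x)=x^2-1$ proves \eqref{eq:exact} and completes the
proof of Theorem~\ref{thm:extremal}.

\subsection{A moment bound for every rank}

\begin{lemma}\label{lem:moment}
Let $\Lambda$ be as in \eqref{eq:mixture}. If $1\le r<(p+1)/2$, then
$\E_\Gamma\|f_\Lambda\|_r\le C_{p,r}h_\Sigma\tau_k^2$.
\end{lemma}

\begin{proof}
Let $a_1\le\cdots\le a_{\ell+1}$ be the diagonal entries of $\Lambda^{-2}$,
and put $\alpha=\sum_{i\le k+1}a_i$. We claim that
\[
 \sum_{i=1}^{\ell+1}\min\{a_i,\alpha/(p+1)\}\ge\alpha .
\]
If $a_{k+1}\ge\alpha/(p+1)$, the last $p+1$ terms sum to $\alpha$.
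Otherwise the first $k+1$ terms do. Thus $(a_i)$ dominates a vector with
entries in $[0,\alpha/(p+1)]$ and sum $\alpha$. Such a vector is a convex
combination of the vectors $\frac\alpha{p+1}\mathbf 1_J$ with $|J|=p+1$.
Convexity of $1/x$ and Minkowski's inequality give
\[
 \|f_\Lambda\|_r\le\frac{p+1}\alpha\bigl(\E\|y_J\|^{-2r}\bigr)^{1/r},
\]
where $y_J$ consists of $p+1$ coordinates of a uniform
$y\in\mathbb S^\ell$. The length and direction of a Gaussian vector are
independent, so
\[
 \E\|y_J\|^{-2r}=\frac{\E(\chi^2_{p+1})^{-r}}{\E(\chi^2_{\ell+1})^{-r}}
 \le(\ell+1)^r\,\E(\chi^2_{p+1})^{-r}<\infty .
\]
As $\ell+1\le(p+1)(k+1)$, we obtain
$\|f_\Lambda\|_r\le C_{p,r}(k+1)/\alpha$.

We bound the mean of $(k+1)/\alpha$ in two ways. First, $1/\alpha$ is at
most $1/a_{k+1}$, the $(k+1)$st squared singular value of $\Gamma\Sigma$.
This is at most $\cE(\Gamma\Sigma,\spn(e_1,\ldots,e_k))$, whose mean is
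$(p+1)\tau_k^2$ by Lemma~\ref{lem:compress}.

Second, \eqref{eq:error} shows that deleting rows cannot increase the
error. Keep the first $k+1$ rows of $[\Lambda\ \ 0]$ and apply
\eqref{eq:normal} at width $k$. For $x$ uniform on $\mathbb S^k$, Jensen's
inequality gives
\[
 \cG_k(\Gamma\Sigma)\ge\E_x\frac1{\sum_{i\le k+1}a_ix_i^2}
 \ge\frac{k+1}\alpha .
\]
By Lemma~\ref{lem:compress}, the left side has mean $(p+1)\cG_k(\Sigma)$.
The two estimates give $\E_\Gamma[(k+1)/\alpha]\le(p+1)h_\Sigma\tau_k^2$.
\end{proof}

\subsection{Upper and lower bounds}

By \eqref{eq:mixture} and Minkowski's inequality,
\[
 \tau_k^2\|F_\Sigma-g_\Sigma\|_{L^q(V)}
 \le\E_\Gamma\|Tf_\Lambda-\bar f_\Lambda\|_{L^q(V)},\qquad q=1,2 .
\]
For $q=2$ and $p\ge4$, \eqref{eq:contraction} and Lemma~\ref{lem:moment}
prove the upper bound in \eqref{eq:L2}. For $q=1$, we truncate as in
\cite[Section~3.3]{Yang}. Put $K=\|f_\Lambda\|_r$ and
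$a=K\varepsilon_n^{-1/r}$. Apply \eqref{eq:contraction} to
$\min\{f_\Lambda,a\}$ and bound the remainder in $L^1$. This gives
\[
 \|Tf_\Lambda-\bar f_\Lambda\|_{L^1(V)}
 \le(\varepsilon_nK^ra^{2-r})^{1/2}+2K^ra^{1-r}
 =3K\varepsilon_n^{1-1/r}.
\]
Lemma~\ref{lem:moment} then proves the upper bound in \eqref{eq:L1}.

For the lower bounds, take $k$ singular values equal to one, $p+1$ equal to
$(\ell+2)^{-1/2}$, and the rest zero. Then $(k+1)\tau_k^2\le p+1$, and
\eqref{eq:normal} gives $F_\Sigma=Tf/\tau_k^2$ almost surely, with
\[
 f=\frac1{1+Y},\qquad Y\coloneqq(\ell+1)\sum_{i>k}y_i^2 .
\]
Following \cite[Section~3.4]{Yang}, we test against a quadratic. The
function $Y-(p+1)$ is a spherical harmonic of degree two, with variance
$2(p+1)k/(\ell+3)\le2(p+1)$. Since $Yf=1-f$,
\[
 \|f_2\|_2^2\ge\frac{\Cov(f,Y)^2}{\Var Y}
 \ge\frac{((p+2)\bar f-1)^2}{2(p+1)}.
\]
Strict convexity gives $\bar f>1/(p+2)$ for every $k$. As $k\to\infty$,
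$\bar f$ tends to $\E(1+\chi^2_{p+1})^{-1}$, which also exceeds $1/(p+2)$.
Hence $\|f_2\|_2$ is bounded below in terms of $p$ alone. Because
$0\le f\le1$, Lemmas~\ref{lem:angle} and~\ref{lem:sphere} give
\[
 \E_V|Tf-\bar f|\ge\Var_VTf\ge c_p(\eta_n-3/\ell).
\]
Together with $h_\Sigma\tau_k^2\le(k+1)\tau_k^2\le p+1$, this proves both
lower bounds in Theorem~\ref{thm:rank}(i).

Sufficiency in part (ii) follows from \eqref{eq:L1}. Conversely, suppose
that $\widehat D_n\to0$. Every subsequence has a further subsequence along
which $k$ is constant or tends to infinity. In the first case, $\rho_n\to0$
because $D_n\ge c_\ell(\rho_n-\ell/n)^2$ for large $n$
\cite[Eq.~(1.10)]{Yang}. In the second, $\eta_n\to0$ by \eqref{eq:L1}. Thus
$\min\{\rho_n,\eta_n\}\to0$.

If $k\to\infty$, \eqref{eq:L1} makes $\widehat D_n\to0$ equivalent to
$\eta_n\to0$. The last assertion of part (ii) then follows from
\[
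 0\le\E\frac1{1+\Delta}-\eta_n\le\frac1{n-\ell}.
\]

\subsection{The error distribution}

One extra row preserves the mean of the error. We now use more rows to
approximate the error itself. Let
$s=\min\{n-\ell,\lceil\eta_n^{-1/4}\rceil\}$, and first consider an input
of rank at most $\ell+s$. By Haar invariance we may write it as
$\Lambda W^T$, where $\Lambda$ is square and possibly singular, and $W$ now
consists of the first $\ell+s$ columns of $V$. Its error is
$\cE(\Lambda,W^T\cS)$, a function of the $s$-dimensional space
$\mathcal N=(W^T\cS)^\perp\subset\R^{\ell+s}$. Define $\mathcal N'$ from
$\cS'$ in the same way.

Given $W,\cS,\cS'$, apply Lemma~\ref{lem:angle} in $\R^{\ell+s}$ to
$W^T\cS$ and $W^T\cS'$. The value of $\Delta$ for this pair is
$s-\tr(P_{\mathcal N}P_{\mathcal N'})\le s$. The image under $W$ of a
uniform $(\ell+1)$-dimensional subspace of $\R^{\ell+s}$ is uniform in
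$\R^n$, so the resulting angle has the same unconditional law as $\phi$.
Hence
\[
 \E_W\|\E_{\cS}P_{\mathcal N}\|_F^2=\E\tr(P_{\mathcal N}P_{\mathcal N'})
 \le3s(s+1)\gamma_n\le96s^2\eta_n .
\]
Replace $W$ by $WU^T$, with $U$ Haar on $O(\ell+s)$, and apply
\eqref{eq:yang} given $W$. The mean over $U$ does not depend on $W$, so it
is the Gaussian value. For every Borel function $H$ with $|H|\le1$, we get
\begin{equation}\label{eq:lowrank}
 \E_W\bigl|\E_{\cS}H(\cE(\Lambda W^T,\cS))
 -\E_GH(\cE(\Lambda W^T,\cS_G))\bigr|
 \le\sqrt2\,(96s^2\eta_n)^{1/4}\le C\eta_n^{1/8}.
\end{equation}

If $s=n-\ell$, this covers every spectrum. Otherwise $s\ge\eta_n^{-1/4}$,
and we compress $A=\Sigma V^T$ with a Gaussian matrix $\Gamma$ that has
$\ell+s$ rows. By Lemma~\ref{lem:compress}, the ratio
$\cE(\Gamma A,\cS)/(s\,\cE(A,\cS))$ has mean one and variance at most
$2/s$. Since $\min\{2,|\log x|\}\le4|x-1|$,
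\[
 \E\bigl|\Psi(\log\cE(A,\cS))-\Psi(\log(\cE(\Gamma A,\cS)/s))\bigr|
 \le4\sqrt{2/s}\le C\eta_n^{1/8}.
\]
The same holds for $\cS_G$. For each fixed $\Gamma$, apply
\eqref{eq:lowrank} to $\Gamma\Sigma V^T$ with $H(x)=\Psi(\log(x/s))$. The
triangle inequality completes the proof of Theorem~\ref{thm:rank}.

\section{Consequences for particular sketches}\label{sec:apps}

\subsection{Redrawing a few Gaussian columns}

The first consequence concerns deterministic inputs.

\begin{corollary}\label{cor:redraw}
Let $4\le\ell<n$, and let $G=[G_1\ G_2]$ be an $n\times\ell$ standard
Gaussian matrix in which $G_2$ has $m\ge1$ columns. If $m\ge3$, then
\[
 \sup_{A:\,\operatorname{rank}A>\ell}
 \frac{\Var\bigl(\E[\cE(A,\range G)\mid G_1]\bigr)}{\cG_\ell(A)^2}
 =\frac{\ell-m}{(\ell-1)(m-2)}.
\]
If $m\le2$, the supremum is infinite.
\end{corollary}

\begin{proof}
Fix a space $\cS_0$ of dimension $\ell-m$, and let $\cS=\cS_0+\range G_2$.
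The space $V^T\cS_0$ has the law of $\range G_1$, and $V^TG_2$ is standard
Gaussian given $V$. Thus the normalized conditional mean has the law of
$X_\Sigma(V)$, where $\Sigma$ is the spectrum of $A$. Given $V$, the
normals $y$ and $y'$ are independent and uniform, up to sign, in a space of
dimension $m+1$. Hence $\sin^2\phi\sim\operatorname{Beta}(m/2,1/2)$. Its
inverse has mean $(m-1)/(m-2)$ for $m\ge3$ and infinite mean otherwise.
Substitute this into \eqref{eq:exact}.
\end{proof}

\subsection{Small perturbations of a fixed sketch}

\begin{corollary}\label{cor:tilt}
Fix $p\ge2$, and let $\ell\to\infty$ with $n\ge2\ell$. Let $\cS$ be spanned
by the vectors $e_j\cos\alpha_n+\xi_je_{\ell+j}\sin\alpha_n$,
$1\le j\le\ell$, where $0\le\alpha_n\le\pi/4$ and the $\xi_j$ are
independent uniform signs. Then $\rho_n=\cos^2\alpha_n$, and
$\widehat D_n\to0$ if and only if $\alpha_n^2\ell\to\infty$.
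\end{corollary}

\begin{proof}
The mean projector is diagonal, with entries among $\cos^2\alpha_n$,
$\sin^2\alpha_n$, and zero. Each sign on which two draws differ contributes
one principal angle $2\alpha_n$. So $\Delta$ is $\sin^2(2\alpha_n)$ times a
$\operatorname{Binomial}(\ell,1/2)$ variable, and
Theorem~\ref{thm:rank}(ii) applies.
\end{proof}

\subsection{Sampling an orthogonal transform at any rank}

\begin{corollary}\label{cor:rows}
Let $O$ be a fixed or random orthogonal matrix, and let $\cS$ be spanned by
an independent uniform choice of $\ell$ distinct rows. Then
$\min\{\rho_n,\eta_n\}\le\sqrt{12/n}$. Consequently $\widehat D_n\to0$
uniformly in $k$ for every fixed $p\ge2$, and
$\widehat D_n\le C_pn^{-1/4}$ for $p\ge4$.
\end{corollary}

\begin{proof}
Put $d=n-\ell$ and $\mu=\ell d/n$. Given $\cS'$ and the rows $o_j$ of $O$,
the variable $\Delta$ is the sum of a uniform sample of $\ell$ of the
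numbers $\|(I-P_{\cS'})o_j\|^2$. These numbers lie in $[0,1]$ and sum to
$d$. The sampling indicators are negatively correlated, so $\Delta$ has
mean $\mu$ and variance at most $\mu$. Chebyshev's inequality gives
\[
 \eta_n\le\frac2\mu+\Pr(\Delta<\mu/2)\le\frac6\mu
 \le\frac{12}{\min\{\ell,d\}}.
\]
Also $\rho_n=\ell/n$ and $\eta_n\le\E(1-\Delta/d)=d/n$, so
$\min\{\rho_n,\eta_n\}\le\min\{\ell,d\}/n$. Take the geometric mean of the
two bounds and apply \eqref{eq:L1}.
\end{proof}

\paragraph{Example.}
Let $n=2\ell$, and choose either the first or the last $\ell$ coordinates
with equal probability. This sketch has mean projector $I/2$, as does
uniform coordinate sampling. Here $\eta_n=1/2$, so matching fails, whereas
Corollary~\ref{cor:rows} proves it for uniform sampling. No condition on
the mean projector alone can therefore characterize matching at
proportional rank.

\section{Discussion}\label{sec:disc}

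\subsection{Why the two theorems use different scales}

If the sketch law has finite support, \eqref{eq:concentrate} shows that
$X_{\Sigma_t}(V)\to0$ for almost every $V$. Since the mean of
$X_{\Sigma_t}$ is one,
\[
 \sup_\Sigma\E_V|X_\Sigma(V)-1|=2 .
\]
On the extremal spectrum, the Gaussian mean comes from rare draws, and a
finite family of sketch spaces typically contains none of them. Thus
$h_\Sigma$ cannot be replaced by $g_\Sigma$ in Theorem~\ref{thm:rank}. The
case $p=2$ shows that the Gaussian mean with two fewer columns is already a
large enough scale.

\subsection{What remains open}

Theorem~\ref{thm:extremal} identifies the extremal spectrum for the ratio
$F_\Sigma/g_\Sigma$. It does not identify the maximizer of $D_n$, which
weights spectra differently. The two sides of \eqref{eq:L1} have different
exponents, and we do not claim that the exponent $1/8$ or the rate
$n^{-1/4}$ is optimal. Finally, Lemma~\ref{lem:compress} is special to the
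squared Frobenius norm. We do not know whether one spectrum is extremal for
every sketch in the spectral norm.

\section*{Use of AI}
An AI model developed the results and wrote this paper. The proofs have not
been formally verified, and no numerical experiments were run.

\end{document}
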